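\documentclass[pra,twocolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ob}{\mathcal{O}}

\begin{document}

\title{Cost of securing quantum classification against an untrusted source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum classifiers gain speed by acting on $d$ numbers encoded in $\log_2 d$ qubits, and the encoded states usually come from another party. Liu and Wittek argued that checking these states costs $\mathrm{poly}(d)$ resources and so cancels any exponential speedup. We determine this cost over all protocols, for a user who can look up individual amplitudes. If the supplier only sends copies, then the cost is $d^{1/3}$ up to a logarithmic factor, for a user who can also sample from her data. The lower bound holds for a linear classifier with constant margin that needs only $O(1)$ trusted copies. If the supplier also answers one classical question per copy, then every pure state can be certified to precision $\epsilon$ with $O(\epsilon^{-2}\log d)$ copies and an optimal $O(1/\epsilon)$ lookups, however the supplier cheats. The honest answers come from a table of near-linear size. Algorithms that consume copies of encoded data therefore keep their exponential speedups without any trust in the source. Devices can be certified at the same cost on average inputs, whereas a prescribed input takes $\Theta(\sqrt d)$ lookups.
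\end{abstract}

\maketitle

Many speedups proposed for quantum machine learning begin by storing a vector of $d$ numbers in the amplitudes of $\log_2 d$ qubits \cite{biamonte}. A classifier can then act on the whole vector in time polylogarithmic in $d$. Loading the vector is the expensive step \cite{fineprint}, and it is usually left to a quantum memory or to some other supplier. The speedup thus appears to depend on trusting that supplier.

Liu and Wittek \cite{liuwittek} asked what happens without this trust. They observed that concentration of measure makes classifiers of Haar-random states fragile. They then counted the copies that direct fidelity estimation \cite{flammia} uses to exclude a harmful perturbation, arrived at order $d^4$, and concluded that security erases exponential speedups. This count concerns one estimator, and it concerns data on which no useful classifier is robust. Structured data can be far less fragile \cite{liao}. The main question therefore remained: must \textit{every} protocol pay a power of $d$, even for a robust classifier?

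Later work on certification comes close to this question. Amplitude lookups suffice to certify anticoncentrated states \cite{bennink}. They also suffice for almost all states, with single-qubit measurements \cite{hps}. Robust versions of that test use amplitudes in two bases \cite{twobases,influence}. The test of Ref.~\cite{gho} covers all states, but it queries the outcome probabilities of arbitrary product measurements. For a stored vector, one query of either stronger kind can involve all $d$ entries. Interactive state synthesis \cite{rosenthal,metger} covers states specified by a space-bounded computation, rather than by a table of data. To our knowledge, it was not known whether amplitude lookups suffice for all states.

Here we show that the answer depends on whether the supplier answers questions. If he only sends copies, then the optimal cost is $d^{1/3}$ up to a logarithmic factor, and an exponential speedup really is lost. In particular, no test with the oracle of Ref.~\cite{hps} certifies all states efficiently, whatever measurements it uses. If he also answers one classical question per copy, then every state can be certified with $O(\log d)$ copies and a number of lookups that does not depend on $d$. His answers need not be trusted. What remains of the trade-off is that the number of lookups is inversely proportional to the robustness of the classifier.

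We use the setting of Ref.~\cite{liuwittek}. Alice owns the classical description of a unit vector $\ket\psi=\sum_i\psi_i\ket i$, and Bob is supposed to supply copies of it. The dimension $d=2^n$ is larger than a suitable constant, and amplitudes are treated as exact numbers. We write $p_i=|\psi_i|^2$ and $F(\rho)=\bra\psi\rho\ket\psi$. Alice's classifier is a measurement with outcomes in $[-1,1]$ and mean $v(\rho)=\Tr(\Ob\rho)$. She wants the label $h(\psi)=\operatorname{sign}v(\psi)$.

Alice has no speedup if she inspects all of her data. We therefore charge her for each access, as is done for proofs of proximity \cite{rvw,qpop}.

\begin{definition}
A \textit{read} returns one entry of Alice's classical data, at a classical address of her choice. A \textit{sample} returns an index $i$ with probability $p_i$. The \textit{cost} of a protocol is its total number of copies, reads and samples.
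\end{definition}

Reads and samples together are the usual classical counterpart of state preparation \cite{tang}.

\begin{definition}
Bob is \textit{silent} if he only sends $d$-dimensional registers, which are copies of $\psi$ when he is honest. He is \textit{answering} if he also replies to classical messages. Unless stated otherwise, a dishonest Bob has unlimited computing power and may entangle the registers with each other and with his memory.
\end{definition}

\begin{definition}
A protocol, in which Alice may abort, is \textit{secure} on a set of inputs if two conditions hold for each of them. With the honest Bob, she outputs $h(\psi)$ with probability at least $2/3$. With any Bob, she outputs $-h(\psi)$ with probability at most $1/3$.
\end{definition}

\begin{definition}
An input has \textit{margin} $\gamma$ if $|v(\psi)|\ge\gamma$. It is $(\chi,\gamma)$-\textit{robust} if $h(\psi)v(\rho)\ge\gamma$ for all $\rho$ with $F(\rho)\ge1-\chi$.
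\end{definition}

Since
\begin{align}\label{eq:lip}
|v(\rho)-v(\psi)|\le2\sqrt{1-F(\rho)},
\end{align}
an input with margin $\gamma$ is $(\gamma^2/16,\gamma/2)$-robust.

Our lower bound uses a very simple classifier. Alice stores a table $f$ of $d/2$ signs, which she accesses by reads. She measures every qubit in the $X$ basis, obtains a bit $c$ and a string $y$, and outputs $(-1)^cf_y$. The observable is
\begin{align}\label{eq:Of}
\Ob_f=X\otimes\mathsf H\operatorname{diag}(f)\mathsf H,
\end{align}
where $\mathsf H$ is the Hadamard transform on $n-1$ qubits. With a trusted source and constant margin, $O(1)$ copies and reads give the label.\\

\noindent\textbf{Theorem 1.} Let Bob be silent and restricted to sending independent copies of one state $\rho$. Alice may use arbitrary joint measurements.

(a) Every protocol that is secure on all pairs $(\psi,f)$ with margin $1/4$ under $\Ob_f$ has cost
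\begin{align}
\Omega\big(d^{1/3}/\log d\big).
\end{align}
So does every protocol that, for all $\psi$, distinguishes $F(\rho)=1$ from $F(\rho)=0$ with probability $2/3$.

(b) For each fixed $\epsilon>0$, cost $O(d^{1/3}\log d)$ suffices to estimate $F(\rho)$ within $\epsilon$ with probability $0.9$, for all $\psi$ and $\rho$. The same cost suffices for secure classification at any fixed margin.\\

\noindent\textit{Proof.} We give the idea here and the full argument in Appendix~\ref{app:1}. The hard state has about $d^{2/3}$ nonzero amplitudes, with random positions and signs. The table $f$ is correlated with their Fourier transform, as in Forrelation \cite{forrelation}. Bob reverses all the signs relative to one reference amplitude, which reverses the label.

To notice this, Alice must compare the phase of some amplitude in her copies with its stored value. Guessing a nonzero position takes $d^{1/3}$ reads. She can instead find one by measuring a copy, but this destroys its phase, unless a second copy occupies the same position. Such a collision takes $d^{1/3}$ copies. To cover all strategies we purify the random data, in the spirit of Refs.~\cite{zhandry,bhnz}, and bound the relative entropy that each read adds. $\square$\\

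A classical algorithm with reads and samples is a protocol that ignores Bob, so it also obeys the bound in (a). The task therefore has an exponential quantum speedup with a trusted source, and loses it with a silent one. This proves the conclusion of Liu and Wittek for silent sources, although concentration of measure plays no part in the proof.

The obstacle is that Alice cannot locate the amplitudes she needs. Bob can, and the next theorem shows that she may safely ask him.\\

\noindent\textbf{Theorem 2.} Fix a failure probability $\Delta>0$. There is a constant $C$ such that, for $1/d\le\epsilon\le1$ and $N\ge Cn/\epsilon^2$, one protocol does the following for every $\psi$.

The honest Bob first builds a classical table in time $d\,\mathrm{poly}(n,1/\epsilon)$. In each of $N$ rounds he sends one register and answers at most one question, by a table lookup. Alice either tests the register with $\mathrm{poly}(n)$ gates or passes it to her classifier. She uses $O(1/\epsilon)$ reads of $\psi$ in total, and no samples. She then aborts or outputs numbers $\hat F$ and $\hat v$.

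(a) Suppose that Bob sends copies of any state $\rho$ and answers honestly. With probability $1-\Delta$, Alice does not abort, $|\hat F-F(\rho)|\le\epsilon$ and $|\hat v-v(\rho)|\le C/\sqrt N$.

(b) For an arbitrary Bob, let $\rho_t$ be the state of register $t$ given Alice's earlier records, and let $\bar\rho=N^{-1}\sum_t\rho_t$. With probability $1-\Delta$, either Alice aborts or
\begin{align}
F(\bar\rho)\ge\hat F-\epsilon,\qquad|\hat v-v(\bar\rho)|\le C/\sqrt N.
\end{align}

\noindent\textit{Proof.} The details are in Appendix~\ref{app:2}. Alice measures a hash of the index weakly, using a pointer that is spread coherently over $n$ scales. The outcome singles out a short list of indices. Their amplitudes are amplified according to their scale, and their relative phases survive. Bob names the list, and Alice measures a score on it.

The score is a sum of positive operators, one for each index and each pair of indices. Its mean on the complete list is close to $(1+F)/n$, and any omission can only lower it. Bob's other option is to misreport amplitudes. Alice prevents this by checking a few rounds, chosen in proportion to their scores. $\square$\\

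The idea that a prover can only lose by omitting hashed elements comes from Goldwasser and Sipser \cite{gs}. The pointer is a coherent form of precision sampling \cite{ako}, with weights like those of an embezzling state \cite{embezzle}. Comparisons of pairs of amplitudes also underlie Ref.~\cite{hps}. We now apply Theorem 2 to the two scenarios of Ref.~\cite{liuwittek}.\\

\noindent\textit{Untrusted states---} Alice needs to certify Bob's states only up to the perturbation that her classifier tolerates. This tolerance alone sets the number of reads.\\

\noindent\textbf{Theorem 3a.} Let $3/d\le\chi\le1$ and $\gamma>0$. With an answering Bob, there is a protocol that is secure on all $(\chi,\gamma)$-robust inputs and uses
\begin{align}
O(1/\chi)\text{ reads of }\psi,\qquad O(n/\chi^2+1/\gamma^2)\text{ copies}.
\end{align}
The honest Bob may supply any state with $F\ge1-\chi/3$. Conversely, for $\chi\le1/400$ there is a classifier for which security on the $(\chi,\chi)$-robust inputs requires $\Omega(1/\chi)$ reads, with any number of copies, samples and messages.\\

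\noindent\textit{Proof.} The protocol is that of Theorem 2 with $\epsilon=\chi/3$. For the converse, the label is changed by one sign among $\Theta(1/\chi)$ amplitudes. See Appendix~\ref{app:3a}. $\square$\\

For the task in Theorem 1, Bob's answers reduce the cost from about $d^{1/3}$ to $O(\log d)$. His table takes about as long to build as the data take to load, and it can be reused for the same $\psi$. After this step both parties do only polylogarithmic work, apart from producing the copies.\\

\noindent\textit{Untrusted devices---} Now Alice stores the entries of a $d\times d$ unitary $U$, and Bob builds a device that should apply it. She feeds the device a trusted state $\Psi$ and classifies the output. Here the cost depends on whether she cares about average inputs or about a particular one.\\

\noindent\textbf{Theorem 3b.} Let Bob be answering.

(a) Suppose that the device implements a channel $\Lambda$, and let $\epsilon\ge1/d$. Its average fidelity with $U$ can be certified to precision $\epsilon$, in the sense of Theorem 2, with $O(n/\epsilon^2)$ calls and $O(1/\epsilon)$ reads.

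(b) There are a fixed input $\Psi$ and a fixed one-qubit observable for which securely finding the label of $U\Psi$, at margin $1$, requires $\Omega(\sqrt d)$ reads. This holds for any number of calls and messages. For any known $\Psi$ and any fixed margin, $O(\sqrt d)$ reads suffice if messages and computation are free.\\

\noindent\textit{Proof.} Part (a) is Theorem 2 for the Choi state of $U$. For the lower bound in (b), we construct $\Omega(\sqrt d)$ modifications of one unitary. Each reverses the label, and no entry is altered by more than two of them. See Appendix~\ref{app:3b}. $\square$\\

\noindent\textit{Further applications---} Theorem 2 also protects algorithms that measure $k$ copies jointly. Alice stores the untested registers, aborts unless $\hat F\ge1-\epsilon$, and picks $k$ of them at random. Bob never sees the classifier's outcomes, so we may analyse this by imagining that she measures $\Ob=\proj\psi$ on every stored register.

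She stores $N/2+O(\sqrt N)$ registers with probability $1-\Delta$. By Theorem 2(b), except with probability $2\Delta$, she aborts or only a fraction $O(\epsilon)$ of them fail. The probability that she continues and the chosen registers fail the projection onto $\psi^{\otimes k}$ is therefore at most $\delta=2\Delta+O(k\epsilon)$. An algorithm with error $e$ on true copies then returns a wrong answer with probability at most $(\sqrt e+\sqrt\delta)^2$. Thus $O(k)$ reads and $O(k^2n)$ untrusted copies replace $k$ trusted ones.

Quantum template matching \cite{sasaki} shows both sides of the result. Alice compares trusted copies of an unknown $\Psi$ with a stored template $\psi$ by swap tests. A silent Bob can supply $\Psi$ in place of $\psi$, and by Theorem 1(a) she needs cost $\Omega(d^{1/3}/\log d)$ to notice. With an answering Bob, Theorem 2 applies with $\Ob=\proj\Psi$, and $O(\log d)$ copies suffice for a constant gap.\\

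\noindent\textit{Discussion---} The conflict between security and quantum advantage proposed in Ref.~\cite{liuwittek} is real in two places: for states from a silent source, and for devices on a prescribed input. For states, classical answers remove it. Dimension then affects the number of reads only through the robustness $\chi$. Concentration of measure can force $\chi$ to be small, but this is a property of the data and not of certification.

Three questions remain. We do not know whether the factor $\log d$ in the number of copies in Theorem 2 is necessary. The upper bound in Theorem 1 uses samples and independent copies, and one would like to dispense with both. Finally, our tests use entangling gates, unlike those of Refs.~\cite{hps,gho}. It is open whether Bob's answers allow single-qubit measurements and a few reads to certify every state.

\appendix

\section{Proof of Theorem 1}\label{app:1}

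\noindent\textit{The hard instances---} Set $M=d/2$, $K=\lceil M^{2/3}\rceil$, $\eta=K/M$ and
\begin{align}
T=\lfloor cM^{1/3}/\ln M\rfloor,\qquad c=10^{-3}.
\end{align}
We show that cost $T$ is not enough. Indices $i,y$ range over $\{0,1\}^{n-1}$, and $o(1)$ refers to $d\to\infty$.

Draw independent entries $x_i$, equal to $0$ with probability $1-\eta$ and to $\pm1$ with probability $\eta/2$ each. The number $J$ of nonzero entries satisfies $\E|J-K|\le\sqrt K$. Put
\begin{align}
g_y(x)=K^{-1/2}\sum_i(-1)^{i\cdot y}x_i.
\end{align}
Given $x$, draw independent signs $f_y$ with means $\frac12\sin g_y(x)$. Independently of $f$, form a vector $\tilde x$ with exactly $K$ nonzero entries. To do so, erase $J-K$ random nonzero entries of $x$, or set $K-J$ random zero entries to $1$. For $s=\pm1$ define the orthogonal states
\begin{align}
\ket{\psi_s}=\frac1{\sqrt2}\Big(\ket0\ket0+\frac s{\sqrt K}\sum_i\tilde x_i\ket1\ket i\Big).
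\end{align}
Under Eq.~\eqref{eq:Of}, $v(\psi_s)=sM^{-1}\sum_yf_yg_y(\tilde x)$.

We first check the margin. By Parseval's identity, replacing $\tilde x$ by $x$ changes this average by at most $\sqrt{|J-K|/K}$. Replacing $f_y$ by its conditional mean then causes a mean-square change of at most $1/M$. For $y\ne y'$, the law of $(g_y(x),g_{y'}(x))$ does not depend on the pair. By the central limit theorem it tends to that of two independent standard Gaussians, and $\E g_y^4\le4$. So the mean of $M^{-1}\sum_yg_y\sin g_y$ tends to $e^{-1/2}$ and its variance tends to zero. As $e^{-1/2}/2>1/4$,
\begin{align}
\Pr[s\,v(\psi_s)\ge1/4]=1-o(1).
\end{align}

In \textit{experiment $s$}, Alice's data are $(\psi_s,f)$ and Bob sends copies of $\psi_+$. A secure protocol outputs $+1$ with probability at least $2/3-o(1)$ in experiment $+$, and at most $1/3+o(1)$ in experiment $-$. A certification protocol has the same gap. It thus suffices to show that the two output distributions are within total variation distance $0.2+o(1)$.

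In both experiments a sample can be simulated by measuring a copy. We may therefore give Alice $T$ copies at the start and no samples. By adding dummy reads, we may assume that she runs $T$ rounds. Each consists of a read of a new amplitude in the $\ket1$ block, followed by a read of a new $f_y$. Before each read she applies an arbitrary instrument, which selects the address.\\

\noindent\textit{Passing to independent entries---} We make three changes to each experiment.

First, replace $\psi_+$ in the copies by the normalisation of
\begin{align}
\ket{w_x}=\ket0\ket0+K^{-1/2}\sum_ix_i\ket1\ket i.
\end{align}
The two states have fidelity at least $1-|J-K|/2K$. The expected trace distance for $T$ copies is at most $(T/2\sqrt K)^{1/2}=o(1)$.

Second, answer amplitude reads from $x$ instead of $\tilde x$. Given $x$, the resulting run is independent of $\tilde x$, and each position is modified with probability at most $|J-K|/K$. Alice reads a modified position with probability at most $T/\sqrt K=o(1)$.

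Third, replace the copies by the product of coherent states $\bigotimes_i\ket{\alpha x_i}$, where $\alpha^2=2T/K$. Alice can append a reference mode of amplitude $\sqrt{2T}$ and measure the total photon number. This yields a Poisson number of copies of $w_x/\|w_x\|$, with mean at least $2T$. She obtains $T$ copies with probability $1-o(1)$.

It remains to compare the modified experiments. The coherent states span a finite-dimensional space, so all systems may be taken to be finite-dimensional.\\

\noindent\textit{Purification---} Store $x_i$ in a register $R_i$ with basis $\ket0,\ket{1},\ket{{-1}}$, which Alice cannot access. The initial state is
\begin{align}
\bigotimes_i\sum_a\sqrt{\Pr[x_i=a]}\,\ket a_{R_i}\ket{\alpha a}.
\end{align}
An amplitude read measures $R_i$ and reveals $sx_i$. A read of $f_y$ applies the diagonal Kraus operators
\begin{align}
A_z=\cos\big(\pi/4-z\,g_y/2\big),\qquad z=\pm1,
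\end{align}
to the registers $R$. It returns $z$ with probability $3/4$ and $-z$ otherwise. All these operations are diagonal in $x$, and $A_z^2=(1+z\sin g_y)/2$. So Alice's view is unchanged.

On a single register let $Z=\sum_aa\proj a$, and let $\ket e$ and $\ket o$ be the even and odd combinations $(\ket1\pm\ket{{-1}})/\sqrt2$. Then $Z$ exchanges $\ket e$ and $\ket o$. Define
\begin{align}
\ket r&=\sqrt{1-\eta}\,\ket0+\sqrt\eta\,\ket e,\nonumber\\
\ket u&=\ket e-\lambda\ket0,\qquad\lambda^2=\eta/(1-\eta)\le2\eta.
\end{align}
Since $\langle\alpha a|\alpha b\rangle=e^{-\alpha^2(a-b)^2/2}$, the initial state of $R_i$ is $\E\,e^{i\xi Z}\proj re^{-i\xi Z}$, where $\xi$ is a centred Gaussian of variance $\alpha^2$.

Next, $\sum_zA_z(x)A_z(x')=\cos[(g_y(x)-g_y(x'))/2]$. Hence, for any operator $W$ on a single register $R_i$,
\begin{align}\label{eq:auto}
\sum_zA_zWA_z=\mathcal E(W):=\E\,e^{i\theta Z}We^{-i\theta Z},
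\end{align}
where $\theta=\pm1/(2\sqrt K)$ with equal probabilities. The right-hand side acts on $R_i$ alone and does not depend on $y$.\\

\noindent\textit{Reads rarely meet the even state---} Let $\delta_j$ be the expectation of $\proj e$ on the register selected in round $j$, just before it is measured. We claim that
\begin{align}\label{eq:delta}
\sum_{j=1}^T\delta_j\le\bar\delta:=12T^2/K+6T\eta.
\end{align}

Put $W_j=\mathcal E^{T-j}(\proj u)$. This is the average of $e^{i\Theta Z}\proj ue^{-i\Theta Z}$, where $\Theta$ is a sum of $T-j$ independent copies of $\theta$. Note that $|\Theta|\le1/2$ and
\begin{align}
e^{i\Theta Z}\ket u=\ket{u_\Theta}+i\sin\Theta\,\ket o,
\end{align}
with $\ket{u_\Theta}=\cos\Theta\ket e-\lambda\ket0$. Since $\Theta$ is symmetric, the cross terms cancel and $W_j\ge\E\proj{u_\Theta}$. Also $\cos^2\Theta\,\proj e\le2\proj{u_\Theta}+2\lambda^2\proj0$, and $\cos^2\Theta\ge2/3$. Therefore
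\begin{align}\label{eq:eW}
\proj e\le3W_j+6\eta I.
\end{align}

Let $\Phi_j\ge0$ be the expectation, after round $j$, of the sum of $W_j$ over all unread registers. Alice's instruments do not change this expectation. In round $j$, the amplitude read removes the term $W_{j-1}$ of the selected register and preserves the expectations of the other terms. By Eq.~\eqref{eq:auto}, the expectation of $W_j$ after the table read equals that of $W_{j-1}$ before it. Thus $\Phi_{j-1}-\Phi_j$ is the expectation of $W_{j-1}$ on the selected register. Summing Eq.~\eqref{eq:eW} gives $\sum_j\delta_j\le3\Phi_0+6T\eta$.

Finally, $\bra ue^{i\phi Z}\ket r=\sqrt\eta(\cos\phi-1)$. With $\Theta$ a sum of $T$ terms,
\begin{align}
\Phi_0&=K\,\E[1-\cos(\xi-\Theta)]^2\le\tfrac K4\,\E(\xi-\Theta)^4\nonumber\\
&\le\frac{3K}4\Big(\frac{2T}K+\frac T{4K}\Big)^2\le\frac{4T^2}K.
\end{align}
This proves Eq.~\eqref{eq:delta}.\\

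\noindent\textit{Randomising the signs---} Define \textit{ideal experiment $s$} by adding one step. Just before each amplitude read, the reflection $I-2\proj e$ is applied to the selected register with probability $1/2$. This channel $\mathcal P$ is the pinching with respect to $\proj e$. For any global states $\omega,\omega'$, the relative entropy satisfies
\begin{align}\label{eq:chain}
D(\omega\|\mathcal P\omega')&=D(\omega\|\mathcal P\omega)+D(\mathcal P\omega\|\mathcal P\omega')\nonumber\\
&\le H_2(\delta)+D(\omega\|\omega').
\end{align}
Here $H_2$ is the binary entropy in nats, and $\delta$ is the expectation of $\proj e$ in $\omega$. The equality holds because the logarithms of pinched states are block diagonal. For pure $\omega$ the first term equals $H_2(\delta)$. The bound for mixed $\omega$ follows from convexity of $D$ and concavity of $H_2$.

All other steps are the same channels in the real and ideal experiments. By Eq.~\eqref{eq:chain} and data processing, the relative entropy between their outputs is at most
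\begin{align}
\sum_jH_2(\delta_j)\le\bar\delta\ln\frac{eT}{\bar\delta}\le\bar\delta\ln M\le12c+o(1).
\end{align}
By Pinsker's inequality, each experiment is within distance $\sqrt{6c}+o(1)$ of its ideal version.\\

\noindent\textit{Comparing the ideal experiments---} The reflection maps $\ket a$ to $\ket{{-a}}$ up to a phase. So the ideal experiments can again be described with a classical initial $x$. When Alice reads a nonzero entry $i$, she receives a fresh uniform sign $a_i$, and the stored entry becomes $sa_i$.

Condition on the initial $x$ and on the transcript so far. Alice's quantum state is then the same for both values of $s$, and so is the law of the next amplitude read. Only table reads differ. Their means are $\frac12\sin(g'_y+s\zeta_y)$, where $g'_y$ is the contribution of the unread entries and
\begin{align}
\zeta_y=K^{-1/2}\sum_{i\text{ read},\,x_i\ne0}(-1)^{i\cdot y}a_i.
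\end{align}
The two means lie in $[-1/2,1/2]$ and differ by at most $|\zeta_y|$. Bounding relative entropy by the chi-squared divergence, such a read contributes at most $\frac43\zeta_y^2$.

For fixed $y$, $\zeta_y$ is a martingale with at most $T$ increments of size at most $K^{-1/2}$. In each round, Azuma's inequality and a union bound give $\Pr[\max_y\zeta_y^2\ge t]\le2Me^{-tK/2T}$. Hence $\E\max_y\zeta_y^2\le2T\ln(2eM)/K$. By the classical chain rule, the ideal experiments have relative entropy at most $\frac83T^2\ln(2eM)/K=o(1)$.

Experiments $+$ and $-$ are therefore within distance $2\sqrt{6c}+o(1)<0.2+o(1)$. This proves part (a).\\

\noindent\textit{The upper bound---} Now let $K$ be a power of two within a factor $2$ of $d^{2/3}$. Put $B=\lceil\sqrt K\rceil$ and $r=10n$. Call $i$ heavy if $p_i\ge1/K$, and light otherwise.

Alice forms $B$ independent batches. Each has $r$ slots filled by samples and $rd/K$ slots filled by uniform indices. Slot $t$ has an index $i_t$, a weight $w_t$ and a coefficient $c_t$, chosen as follows.
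\begin{itemize}
\item In a uniform slot, $w_t=1$. If $i_t$ is light then $c_t=\psi_{i_t}$, and otherwise $c_t=0$.
\item In a sampled slot, $w_t=1/(Kp_{i_t})$ if $i_t$ is heavy, and otherwise $w_t=0$. In both cases $c_t=\sqrt{w_t}\,\psi_{i_t}$.
\end{itemize}
Finding all the weights takes $Br$ samples and $Br$ reads. Define
\begin{align}
V&=r^{-1/2}\sum_t\sqrt{w_t}\,\ket t\bra{i_t},\qquad\ket{z_b}=\sum_{t\in b}c_t\ket t,\nonumber\\
\ket{y_b}&=\frac K{\sqrt r}V^\dagger\ket{z_b}=\frac Kr\sum_{t\in b}\sqrt{w_t}\,c_t\ket{i_t}.
\end{align}

The total weight on any one index is a sum of independent terms in $[0,1]$, with mean at most $2Br/K\le1$. Likewise, $K\|z_b\|^2$ is such a sum, with mean $r$. By Chernoff and union bounds, with probability $1-o(1)$ we have $V^\dagger V\le I$ and $K\|z_b\|^2\le2r$ for all $b$. Alice aborts if $V^\dagger V\not\le I$.

The slots are independent, so $\E\,y_b=\psi$ and the covariance of $y_b$ is at most
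\begin{align}
\frac Kr\sum_{i\text{ light}}p_i\proj i+\frac1r\sum_{i\text{ heavy}}\proj i\le\frac Ir.
\end{align}
Let $F'=B^{-1}\sum_b\bra{y_b}\rho\ket{y_b}$. The triangle inequality gives $\E(\sqrt{F'}-\sqrt{F(\rho)})^2\le1/r$. So $F'-F(\rho)\to0$ in probability.

On each copy Alice attempts the filter $V$. If it succeeds, she measures the batch label $b$, reads the amplitudes in that batch, and tests the projection onto $z_b$. If this test passes she scores $K\|z_b\|^2/2r\in[0,1]$. In all other cases she scores zero. The mean score is $BF'/2K$, and this also bounds its variance. By Chebyshev's inequality, $O(K/B\epsilon^2)$ copies estimate $F'$ within $\epsilon/2$ with probability $0.97$.

Averaged over the batches, the filter succeeds with probability at most $2B/K$. With probability $0.97$ it therefore succeeds only $O(\epsilon^{-2})$ times, and Alice aborts otherwise. Each success costs $rd/K$ reads. For fixed $\epsilon$ the total cost is $O(Br+K/B+rd/K)=O(d^{1/3}\log d)$.

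For classification at margin $\gamma$, take $\epsilon=\gamma^2/32$ and abort if the estimate is below $1-\epsilon$. If the estimate is accurate and Alice continues, Eq.~\eqref{eq:lip} gives $|v(\rho)-v(\psi)|\le\gamma/2$. Then $O(\gamma^{-2})$ further copies give the label.

\section{Proof of Theorem 2}\label{app:2}

\noindent\textit{Lists and the pointer---} Identify indices with $\{0,1\}^n$. The \textit{scale} $k_i$ of $\psi_i$ is the least $k\in\{1,\dots,n\}$ with $2^{-k}\le p_i$, or $n$ if there is none. Put $q_i=2^{-k_i}$ and $z_i=\psi_i/\sqrt{q_i}$. Then $p_i\le2q_i$ and $q_i\le p_i+1/d$, so
\begin{align}
|z_i|^2\le2,\qquad\sum_iq_i\le2.
\end{align}
Let $\ell(u)$ be the position of the first $1$ in a string $u$, with $\ell(0)=\infty$. For a function $a:\{0,1\}^n\to\{0,1\}^n$ and a string $b$, define the list
\begin{align}
L_{a,b}=\{i:\ \ell(a(i)\oplus b)=k_i\}.
\end{align}
For fixed $a$, the index $i$ lies in exactly $dq_i$ lists.

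Alice prepares the pointer state
\begin{align}
\ket\tau=\frac1{\sqrt n}\sum_{k=1}^n\ket0^{\otimes(k-1)}\ket1\ket+^{\otimes(n-k)}.
\end{align}
She applies $\ket i\ket u\mapsto\ket i\ket{u\oplus a(i)}$ and measures the pointer. This requires no knowledge of $\psi$. Outcome $b$ has the Kraus operator $E_{a,b}=\sum_i\langle a(i)\oplus b|\tau\rangle\proj i$, and
\begin{align}\label{eq:kraus}
E_{a,b}\ket i=(ndq_i)^{-1/2}\ket i\qquad(i\in L_{a,b}).
\end{align}

\noindent\textit{The score---} For a set $L$ of indices, let $P_L$ project onto their span. With $\ket{w_{ij}}=\bar z_j\ket i+\bar z_i\ket j$, define
\begin{align}
S(L)=\sum_{\{i,j\}\subseteq L,\ i\ne j}\proj{w_{ij}}+2\sum_{i\in L}p_i\proj i.
\end{align}
Put $\ket{z_L}=\sum_{i\in L}z_i\ket i$. Then $S(L)-\proj{z_L}$ is diagonal, with entries $\|z_L\|^2-2|z_i|^2+2p_i\le\|z_L\|^2$ on $L$. Hence, for $L'\subseteq L$,
\begin{align}\label{eq:mono}
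0\le S(L')\le S(L)\le4|L|P_L.
\end{align}

Define $G_a=n\sum_bE_{a,b}S(L_{a,b})E_{a,b}$. Let $m_i(a)$ be the average of $|L_{a,b}|^2$ over the $dq_i$ lists that contain $i$. Equation~\eqref{eq:kraus} gives
\begin{align}
n\sum_bE_{a,b}P_{L_{a,b}}E_{a,b}&=I,\label{eq:id}\\
n\sum_b|L_{a,b}|^2E_{a,b}P_{L_{a,b}}E_{a,b}&=\sum_im_i(a)\proj i.\label{eq:second}
\end{align}

Let $\kappa=20n$, and let $a$ be a uniformly random polynomial of degree less than $\kappa$ over the field with $d$ elements. Its values are uniform and $\kappa$-wise independent. Two distinct indices $i,j$ share $dq_iq_j$ lists on average, and on each shared list
\begin{align}
E_{a,b}\ket{w_{ij}}=\frac{\bar\psi_j\ket i+\bar\psi_i\ket j}{\sqrt{ndq_iq_j}}.
\end{align}
So the pairs contribute to $\E\,G_a$ a matrix with off-diagonal entries $\psi_i\bar\psi_j$ and diagonal entries $1-p_i$. The single-index terms add $2p_i$ to the diagonal. We obtain the exact identity
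\begin{align}\label{eq:mean}
\E\,G_a=I+\proj\psi.
\end{align}

For uniform $b$, condition on $i\in L_{a,b}$. The remaining membership indicators are then pairwise independent. Their sum has mean at most $2$ and second moment at most $6$. Thus $\E\,m_i(a)\le11$.\\

\noindent\textit{A small public family of hashes---} Alice draws $r=\lceil C_1n^3/\epsilon^2\rceil$ independent such polynomials and publishes them. Let $\bar G$ and $\bar m_i$ be the averages over this family. We claim that, for a large constant $C_1$, the following hold with probability $1-o(1)$:
\begin{gather}
|L_{a,b}|<\kappa\ \text{ for all }a\text{ in the family and all }b,\nonumber\\
\|\bar G-I-\proj\psi\|\le\epsilon/4,\qquad\max_i\bar m_i\le22.\label{eq:good}
\end{gather}

Call $a$ bad if one of its lists has size at least $\kappa$. By $\kappa$-wise independence, this has probability at most $d\,2^\kappa/\kappa!\le d^{-19}$. As $\epsilon\ge1/d$, the family contains a bad function with probability $o(1)$. For the remaining estimates, replace $G_a$ and $m_i(a)$ by zero when $a$ is bad.

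By Eqs.~\eqref{eq:mono} and \eqref{eq:id}, $0\le G_a\le4\max_b|L_{a,b}|\,I$. The replacement therefore shifts Eq.~\eqref{eq:mean} by at most $4d^{-18}$ in norm, and it ensures $0\le G_a\le4\kappa I$. The matrix Hoeffding inequality \cite{tropp} states that independent centred Hermitian $d\times d$ matrices $X_1,\dots,X_r$ of norm at most $R$ satisfy
\begin{align}
\Pr\Big[\Big\|\frac1r\sum_jX_j\Big\|\ge t\Big]\le2d\,e^{-rt^2/8R^2}.
\end{align}
Taking $R=4\kappa$ and $t=\epsilon/8$ gives the bound on $\bar G$. Finally, $0\le m_i(a)\le\kappa^2$. A Chernoff bound gives $\Pr[\max_i\bar m_i>22]\le d\,e^{-11r/3\kappa^2}=o(1)$.

Fix a family that satisfies Eq.~\eqref{eq:good}. These are operator bounds, so they hold for every state Bob might choose after seeing the family. The honest Bob tabulates all the lists with their amplitudes. For each $a$ he makes $\sum_idq_i\le2d$ insertions, so the total time is $d\,\mathrm{poly}(n,1/\epsilon)$.\\

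\noindent\textit{The protocol---} In round $t$, Alice receives a register and then tosses a fair coin.

On heads she runs her classifier, records the outcome $V_t$, and sets $Y_t=0$.

On tails she sets $V_t=0$ and picks $a$ uniformly from the family. She measures the pointer and sends $(a,b)$ to Bob. He returns fewer than $\kappa$ distinct indices, each with a claimed amplitude of modulus at most $1$. She checks that the amplitude claimed for each $i$ has scale $\ell(a(i)\oplus b)$. An answer that violates these rules is treated as an empty list. She then measures $S$, computed from Bob's list and claimed amplitudes, and records the outcome $Y_t\ge0$. This observable is supported on fewer than $\kappa$ basis states, so the round takes $\mathrm{poly}(n)$ one- and two-qubit gates.

After the last round she selects each round independently with probability $\min(1,\beta Y_t)$, where $\beta=C_2n/(\epsilon N)$. She aborts if the selected lists have total length above $C_3/\epsilon$. Otherwise she reads all their amplitudes and aborts if any claim is false. If she has not aborted, she outputs
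\begin{align}
\hat F=\frac{2n}N\sum_tY_t-1,\qquad\hat v=\frac2N\sum_tV_t.
\end{align}
The constants $C_2$, $C_3$ and $C$ are chosen in this order, so that each failure below has probability at most $\Delta/5$.\\

\noindent\textit{An arbitrary Bob---} Let $Y'_t=Y_t$ if all amplitudes claimed in round $t$ are correct, and let $Y'_t=0$ otherwise. In the first case Bob's list is a subset of $L_{a,b}$.

Condition on Alice's earlier records and on a test with hash $a$. Her coin and $a$ are chosen after the register arrives, so its state is still $\rho_t$. Bob produces his answer by acting on his own systems. The unnormalised states of the register for his possible answers therefore sum to $E_{a,b}\rho_tE_{a,b}$. By Eq.~\eqref{eq:mono}, a sublist $L'$ of $L$ has $S(L')\le S(L)$ and $S(L')^2\le16|L|^2P_L$. With Eqs.~\eqref{eq:second} and \eqref{eq:good}, this gives
\begin{align}
\E[2nY'_t\mid\text{past}]&\le\Tr(\bar G\rho_t)\le1+F(\rho_t)+\epsilon/4,\label{eq:drift}\\
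\E[(2nY'_t)^2\mid\text{past}]&\le4n^2\cdot\frac12\cdot\frac{16\cdot22}n=704n.
\end{align}
Martingale differences are uncorrelated, so Chebyshev's inequality applies to their average. Except with probability $O(n/N\epsilon^2)$,
\begin{align}
\frac{2n}N\sum_tY'_t\le1+F(\bar\rho)+\epsilon/2.
\end{align}

Suppose that the rounds with false claims contribute more than $\epsilon/2$ to $\hat F$. Their scores then sum to more than $\epsilon N/4n$. The probability that none of them is selected is at most $e^{-\beta\epsilon N/4n}=e^{-C_2/4}$. Apart from these two failures, Alice aborts or $\hat F\le F(\bar\rho)+\epsilon$.

The variable $2V_t$ has conditional mean $v(\rho_t)$ and conditional second moment at most $2$. Hence $|\hat v-v(\bar\rho)|\le C/\sqrt N$ except with probability $2/C^2$. This proves (b).\\

\noindent\textit{Honest answers---} Now $Y'_t=Y_t$, $\rho_t=\rho$, and the first inequality in Eq.~\eqref{eq:drift} is an equality. The same Chebyshev bounds, with Eq.~\eqref{eq:good}, give the two estimates in (a).

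By Eqs.~\eqref{eq:mono} and \eqref{eq:second}, the product of $Y_t$ and the length of the list has mean at most $44/n$. The selected lists therefore have expected total length at most $44\beta N/n=44C_2/\epsilon$. By Markov's inequality, Alice aborts with probability at most $44C_2/C_3$. This proves (a).

\section{Proof of Theorem 3a}\label{app:3a}

Run Theorem 2 with $\Delta=0.1$, $\epsilon=\chi/3$ and $N>\max(Cn/\epsilon^2,C^2/\gamma^2)$. Abort if $\hat F<1-2\epsilon$, and otherwise output the sign of $\hat v$. An honest Bob whose state has $F\ge1-\epsilon$ passes, and gives the correct label, with probability $0.9$. For any Bob, with probability $0.9$, Alice aborts or both $F(\bar\rho)\ge1-\chi$ and $|\hat v-v(\bar\rho)|<\gamma$ hold. Robustness then makes her label correct.

For the converse, let $k=\lfloor1/(100\chi)\rfloor$, so that $4\le k\le d$. Let $\phi$ be the uniform superposition of $k$ basis states, and let $\phi_j$ be $\phi$ with its $j$th sign reversed. Take $\Ob=\proj\phi-(1-2/k)I$.

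If $\rho$ has infidelity at most $\chi$ with $\phi$, then $v(\rho)\ge2/k-\chi\ge\chi$. The infidelity between $\phi$ and $\phi_j$ is at least $3/k$, and the square root of the infidelity obeys the triangle inequality. So if $\rho$ has infidelity at most $\chi$ with $\phi_j$, then
\begin{align}
v(\rho)\le\frac2k-\frac{(\sqrt3-0.1)^2}k\le-\chi.
\end{align}
All these inputs are thus $(\chi,\chi)$-robust. The label of $\phi$ is $+1$, and that of each $\phi_j$ is $-1$.

Suppose that Alice makes fewer than $k/3$ reads. In the honest run on $\phi$, some entry $j$ is read with probability less than $1/3$. Give her the data $\phi_j$, and let Bob act exactly as he does for $\phi$. Samples have the same law in both runs, so the runs agree until she reads entry $j$. She then outputs the wrong label $+1$ with probability greater than $1/3$, which contradicts security.

\section{Proof of Theorem 3b}\label{app:3b}

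\noindent\textit{Average inputs---} The Choi state of $U$ has amplitudes $U_{ij}/\sqrt d$. Alice obtains one copy of the Choi state of $\Lambda$ per call, by sending half of a maximally entangled state through the device. Theorem 2 in dimension $d^2$ certifies the fidelity $F_e$ between these two states. The average fidelity is $(dF_e+1)/(d+1)$ \cite{nielsen}, which proves (a).\\

\noindent\textit{A prescribed input---} Let $m$ be a power of two, and index a basis by the plane $\mathbb F_m^2$. Let $\ket\phi$ be the uniform state and put $J=\proj\phi$. For each of the $m+1$ lines through the origin, labelled by its slope $t\in\mathbb F_m\cup\{\infty\}$, let $P_t$ be the average of the translations along that line. Each nontrivial character of the plane is trivial on exactly one of these lines. Hence the operators $P_t-J$ are mutually orthogonal projectors with sum $I-J$.

Let $T_t$ be translation by $(0,t^2)$, and put $T_\infty=I$. Translations commute with all the $P_t$, so
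\begin{align}
U_*=J+\sum_tT_t(P_t-J),\qquad U_t=U_*(I-2P_t)
\end{align}
are unitary. We have $U_*\phi=\phi$, $U_t\phi=-\phi$ and $U_*-U_t=2T_tP_t$. For $t\in\mathbb F_m$, the $(x,y)$ entry of this difference is nonzero only if $x-y=(a,b)$ satisfies $b=ta+t^2$. For a given entry this equation has at most two solutions $t$.

Take the controlled versions of these unitaries, the input $\Psi=\ket+\ket\phi$, and the observable $X$ on the control. Add an idle qubit if needed, so that $d=2m^2$ or $4m^2$. The label is $+1$ for $U_*$ and $-1$ for every $U_t$, with margin $1$.

Consider the honest run on $U_*$, and suppose that Alice makes at most $q$ reads. For some $t\in\mathbb F_m$, she reads an entry altered by $U_t$ with probability at most $2q/m$. If her data describe $U_t$ and Bob acts as for $U_*$, she outputs the wrong label with probability at least $2/3-2q/m$. Security requires $q\ge m/6$.

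For the matching upper bound, Bob sends a full unitary matrix $U'$, which he claims equals $U$. Let $\Phi=U'\Psi$. Define distributions on entries by $\pi_1(i,j)=|U'_{ij}|^2/d$ and $\pi_2(i,j)=|\Phi_i\Psi_j|^2$, and let $\pi$ be their average.

Let $Q$ be the set of entries where $U$ and $U'$ differ. The two matrices have the same Frobenius norm, so each has squared norm $d\,\pi_1(Q)$ on $Q$. By the Cauchy--Schwarz inequality,
\begin{align}
\tfrac12\|U'\Psi-U\Psi\|^2&=\operatorname{Re}\bra\Phi(U'-U)\ket\Psi\nonumber\\
&\le2\sqrt{d\,\pi_1(Q)\pi_2(Q)}\le2\sqrt d\,\pi(Q).
\end{align}
Suppose that $U\Psi$ has margin $\gamma$ and that $U'\Psi$ does not have the same label. Then $\|U'\Psi-U\Psi\|\ge\gamma/2$, so $\pi(Q)\ge\gamma^2/(16\sqrt d)$. Alice reads $O(\sqrt d/\gamma^2)$ entries drawn from $\pi$ and aborts on any mismatch. Otherwise she outputs the label of $U'\Psi$. This protocol is secure, which completes the proof.

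\end{document}
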